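# Prediction, Advice, and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We relate three measures of the difficulty of predicting, in polynomial time, the sequences in a set $X$.

(i) The *feasible predictability* of $X$ is the best success ratio obtainable without help.

(ii) The *advice profile* of $X$ assigns to each success ratio the least rate of advice needed to obtain it.

(iii) The *feasible dimension* of $X$ is its polynomial-time Hausdorff dimension.

Fortnow and Lutz bounded (iii) from both sides in terms of (i). We show that (i) and (iii) are the two ends of (ii). Our main theorem derives a lower and an upper bound on the dimension from every point of the profile. At one end these are the Fortnow–Lutz bounds. They tighten monotonically along the profile and meet at the other end. These two monotonicity conditions characterize the functions that occur as advice profiles. We also determine all pairs consisting of the advice profile of a set and its analog for strong dimension. Every such pair is realized by a set of exponential-time sequences.

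## 1 Introduction

The probability of guessing a random symbol constrains its entropy without determining it. Feder and Merhav [4] give the exact constraints, and Feder, Merhav, and Gutman [5] give their counterpart for finite-state prediction of individual binary sequences. Fortnow and Lutz [6] proved the corresponding theorem for Lutz's feasible dimension [10]: every set $X$ of sequences over a $k$-letter alphabet satisfies

$$\overline{\mathcal I_k}(\mathrm{pred_p}(X))\le \dim_{\mathrm p}(X)\le \mathcal H_k(\mathrm{pred_p}(X)).\tag{1.1}$$

Here and below, logarithms have base $k$. The function $\overline{\mathcal I_k}$ interpolates linearly between the points $(1/j,\log j)$ for $1\le j\le k$, and

$$\mathcal H_k(\alpha)=\alpha\log\frac1\alpha+(1-\alpha)\log\frac{k-1}{1-\alpha}.$$

Hitchcock [7] identified dimension with asymptotic logarithmic loss, so (1.1) compares two loss functions. Kalnishkan, Vyugin, and Vovk [8] extended the comparison to finitely many loss functions satisfying a convexity hypothesis, and described all the resulting tuples of asymptotic losses.

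No better bounds than (1.1) can be stated in terms of predictability alone. In this paper we account for the gap between the two bounds by giving the predictor advice. The *advice profile* $f_X(\alpha)$, defined in section 3, is the least number of advice symbols per prediction with which a feasible predictor achieves success ratio $\alpha$ on $X$. It is also the exponential rate of decay of the probability that the best member of a finite team of unadvised randomized predictors achieves this ratio (Theorem 3.4). The profile vanishes exactly on $[0,\mathrm{pred_p}(X)]$, and $f_X(1)=\dim_{\mathrm p}(X)$.

Our bounds use a two-variable extension of $\overline{\mathcal I_k}$. Write $s\in[0,1]$ as

$$s=(1-\tau)\log j+\tau\log(j+1),\qquad 1\le j<k,\quad 0\le\tau\le1,\tag{1.2}$$

and define

$$F_s(\alpha)=\sup_{t\ge1}\left[\alpha\log t-(1-\tau)\log\frac{t+j-1}{j}-\tau\log\frac{t+j}{j+1}\right],$$

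$$\overline{\mathcal I_k}(\alpha,r)=\max\{s\in[0,1]\mid F_s(\alpha)\le r\}.$$

Then $\overline{\mathcal I_k}(\alpha,0)=\overline{\mathcal I_k}(\alpha)$, and $\overline{\mathcal I_k}(1,r)=r$ for $0\le r\le1$. When $k=2$, we have $F_s(\alpha)=s\bigl(1-\mathcal H_2(\frac{1-\alpha}{s})\bigr)$ if $1-\alpha<s/2$, and $F_s(\alpha)=0$ otherwise.

Our main theorem says that, for all $\alpha\in[\mathrm{pred_p}(X),1]$,

$$\overline{\mathcal I_k}(\alpha,f_X(\alpha))\le\dim_{\mathrm p}(X)\le\mathcal H_k(\alpha)+f_X(\alpha),\tag{1.3}$$

and that the left side is nondecreasing in $\alpha$ while the right side is nonincreasing. Thus (1.1), the case $\alpha=\mathrm{pred_p}(X)$, is the weakest member of a family of inequalities that ends in equality. For example, a binary set with predictability $3/4$ has dimension between $0.5$ and $0.812$ by (1.1). If success ratio $0.9$ costs a quarter of a bit of advice per prediction, then (1.3) places the dimension between $0.653$ and $0.719$.

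The theorem is tight for the whole profile at once: every function with the two monotonicity properties occurs. It also treats the *strong* profile $g_X$, which ends at the feasible strong dimension of [1], and characterizes all pairs $(f_X,g_X)$ in terms of downward translates of the curves $F_s$.

Several earlier works are close to ours. Weissman and Merhav [13] studied prediction of stochastic processes by exponentially large sets of predictors and connected it to rate-distortion theory [11]. The advice profile is a feasible, individual-sequence relative of their competitive predictability. The curve $F_1$ is the advice rate for guessing arbitrary strings [2]. Vereshchagin and Vitányi [12] characterized the Kolmogorov-complexity rate-distortion curves of individual strings, where the decoder does not see earlier symbols. The upper half of (1.3) and its monotonicity are analogs of the Shannon lower bound used in [13] and of a monotonicity condition in [12].

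Our contributions are the lower half of (1.3), its monotonicity, and the characterizations. The lower constraint is absent from [12], where a curve may remain flat at a positive rate. The profile also differs from the asymptotic losses of [8]. It involves a one-parameter family of losses, but the parameter is optimized separately on each prefix. In particular, $f_X$ need not be convex, so it is not in general a Legendre transform of asymptotic losses.

## 2 Preliminaries

Fix $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. Sets $X\subseteq\Sigma^\infty$ are assumed to be nonempty. We write $S{\upharpoonright}n=S[0..n-1]$, $x_+=\max\{x,0\}$, and $\|\cdot\|$ for the supremum norm. Inequalities between functions are pointwise. The class $\mathrm E_\Sigma$ consists of the sequences whose $n$th symbol is computable in time polynomial in $n$.

Let $\Delta(\Sigma)$ be the set of probability measures on $\Sigma$, and let $\Delta_M$ consist of those whose values are multiples of $1/M$. A *predictor* is a function $\pi:\Sigma^*\to\Delta(\Sigma)$. It is *feasible* if $\pi(w)(z)$ can be approximated within $2^{-r}$ in time polynomial in $|w|+r$. We use a variant of the Coarse Approximation Lemma of [6].

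**Observation 2.1** *Let $\epsilon\in(0,1)$ be rational and let $M\ge2k/\epsilon$ be an integer. For each $q\in\Delta(\Sigma)$ there is $q'\in\Delta_M$ with $q'\ge(1-\epsilon)q$. For each feasible $\pi$ there is $\pi':\Sigma^*\to\Delta_M$, computable exactly in polynomial time, with $\pi'\ge(1-\epsilon)\pi$.*

Indeed, replace each $(1-\epsilon)Mq(z)$ by an integer exceeding it by between $0$ and $2$, which requires only an approximation. These integers sum to at most $M$. Add the deficit to one of them and divide by $M$. We call $\pi'$ a *rounding* of $\pi$.

For $\lambda\ge0$ and $1\le j\le k$, and for $s$ as in (1.2), put

$$a_j(\lambda)=\frac{k^\lambda}{k^\lambda+j-1},\qquad \bar a_s=(1-\tau)a_j+\tau a_{j+1}.$$

Each $a_j$ is nondecreasing and is the derivative of $\log((k^\lambda+j-1)/j)$. Hence

$$F_s(\alpha)=\int_0^\infty(\alpha-\bar a_s(\lambda))_+\,d\lambda,\qquad F_s(1)=s.\tag{2.1}$$

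Direct maximization gives $F_1=0$ on $[0,1/k]$ and $F_1=1-\mathcal H_k$ on $[1/k,1]$.

## 3 Prediction

The success ratio of a predictor $\pi$ on a nonempty string $w$ is

$$\pi^+(w)=\frac1{|w|}\sum_{i<|w|}\pi(w{\upharpoonright}i)(w[i]).$$

**Definition** The *feasible predictability* of $X$ is

$$\mathrm{pred_p}(X)=\sup_{\pi\text{ feasible}}\ \inf_{S\in X}\ \limsup_{n\to\infty}\pi^+(S{\upharpoonright}n).$$

The *strong predictability* $\mathrm{Pred_p}(X)$ is obtained by replacing $\limsup$ with $\liminf$.

**Definition** An *advised predictor* consists of a block length $m$, a finite nonempty prefix-free set $U\subseteq\Sigma^*$ of *hints*, and a polynomial-time function $\rho:\Sigma^*\times U\to\Sigma$.

To run it on $w$, cut $w$ into blocks of length $m$, the last possibly shorter, and supply a hint for each block. The guess for $w[i]$ is $\rho(w{\upharpoonright}i,h)$, where $h$ is the hint for the block containing $i$. Thus the predictor sees all past symbols, but a hint lasts for one block only. Let $\mathrm{cost}_\rho(w,\alpha)$ be the least total length of hints that make at least $\alpha|w|$ guesses correct, or $\infty$ if this is impossible.

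**Definition** The *advice profile* of $X$ is the function on $[0,1]$ given by

$$f_X(\alpha)=\inf_\rho\ \sup_{S\in X}\ \liminf_{n\to\infty}\frac{\mathrm{cost}_\rho(S{\upharpoonright}n,\alpha)}n,$$

where the infimum is over all advised predictors. The *strong advice profile* $g_X$ is obtained by replacing $\liminf$ with $\limsup$.

We compute these profiles from frequency counts. The methods of this section are standard: Lagrange duality, random coding [11], and exponential weights [9].

**Definition** A *table* is a probability measure $P$ on $C\times\Sigma$, where $C$ is finite. Its *rows* are the vectors $P(c,\cdot)$. Writing $t=k^\lambda$ for $\lambda\ge0$ and $P(c,T)=\sum_{z\in T}P(c,z)$, set

$$\begin{aligned}
\Lambda_P(\lambda)&=\max_{q:C\to\Delta(\Sigma)}\sum_{c,z}P(c,z)\log\bigl(1+(t-1)q_c(z)\bigr),\\
R_P(\alpha)&=\sup_{\lambda\ge0}\,[\lambda\alpha-\Lambda_P(\lambda)],\\
A_P(\lambda)&=\sum_c\ \max_{\emptyset\ne T\subseteq\Sigma}P(c,T)\,a_{|T|}(\lambda).
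\end{aligned}$$

The function $A_P$ is nondecreasing, is Lipschitz with constant $\ln k$, and satisfies $a_k\le A_P\le1$. Also, $A_P(0)=\sum_c\max_zP(c,z)$. The next lemma is a form of Erokhin's computation of the Hamming rate-distortion function [3].

**Lemma 3.1** *For every table $P$,*

$$\Lambda_P(\lambda)=\int_0^\lambda A_P(\mu)\,d\mu,\qquad R_P(\alpha)=\int_0^\infty(\alpha-A_P(\lambda))_+\,d\lambda.$$

*For each $\lambda>0$, some maximizer $q$ in the definition of $\Lambda_P(\lambda)$ satisfies*

$$\sum_{c,z}P(c,z)\frac{tq_c(z)}{1+(t-1)q_c(z)}=A_P(\lambda).\tag{3.1}$$

**Proof.** Let $u=t-1>0$, let $p$ be a nonzero row, and put $\theta=\max_Tp(T)/(u+|T|)$. Then $\sum_z(p(z)-\theta)_+=u\theta$, so $q(z)=(p(z)-\theta)_+/(u\theta)$ is a probability measure. We have $p(z)/(1+uq(z))\le\theta$, with equality when $q(z)>0$. These are the optimality conditions for the concave maximization in this row. The row contributes $t\theta=\max_Tp(T)a_{|T|}(\lambda)$ to the left side of (3.1), which proves that identity.

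For fixed $q$, the objective is convex in $\lambda$, and its derivative is the left side of (3.1). Hence $\Lambda_P$ is convex and has subgradient $A_P(\lambda)$ at $\lambda$. Since $0\le\Lambda_P(\lambda)\le\lambda$, the first formula follows. The second follows because $A_P$ is nondecreasing. □

**Observation 3.2**

1. *$R_P(0)=0$, and $0\le R_P(\beta)-R_P(\alpha)\le F_1(\beta)-F_1(\alpha)$ for $\alpha\le\beta$.*
2. *Replacing several rows by their sum does not decrease $R_P$. If the rows are proportional, it leaves $R_P$ unchanged.*
3. *For fixed $C$, the map $P\mapsto R_P$ is uniformly continuous in the supremum norm.*
4. *$\Lambda_P(\lambda)=\max_{\alpha\in[0,1]}[\lambda\alpha-R_P(\alpha)]$.*
5. *$R_P(1)=-\sum_{c,z}P(c,z)\log P(z\mid c)$.*

**Proof.** For (1), use $A_P\ge a_k$ and the fact that $(\beta-x)_+-(\alpha-x)_+$ is nonnegative and nonincreasing in $x$. For (2), the contribution of a row to $A_P$ is subadditive and homogeneous. For (3), apply dominated convergence to $|A_P-A_{P'}|\le\min\{\|P-P'\|_1,1-a_k\}$. In (4), the maximum is attained at $\alpha=A_P(\lambda)$.

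For (5), the numbers $q_c(z)+(1-q_c(z))/t$ dominate $q_c(z)$ and sum over $z$ to $1+(k-1)/t$. By Gibbs' inequality, $\lambda-\Lambda_P(\lambda)$ is therefore at most the stated conditional entropy and within $\log(1+(k-1)/t)$ of it. Let $t\to\infty$. □

**Definition** A *context function* is a polynomial-time function $\phi$ from $\Sigma^*$ to a finite set $C$. The *$\phi$-table* of a nonempty string $w$ is the empirical distribution of the pairs $(\phi(w{\upharpoonright}i),w[i])$ for $i<|w|$. We write $R^\phi_w$ for $R_P$ when $P$ is this table.

**Theorem 3.3** *For all $X$ and $\alpha$,*

$$f_X(\alpha)=\inf_\phi\ \sup_{S\in X}\ \liminf_{n\to\infty}R^\phi_{S\upharpoonright n}(\alpha).$$

*The same formula with $\limsup$ gives $g_X(\alpha)$.*

**Proof.** First fix an advised predictor $\rho$. Let $N_h(w)$ count the correct guesses made with hint $h$ on the last $|w|\bmod m$ symbols of $w$. Then

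$$\phi(w)=(N_h(w),\rho(w,h))_{h\in U}$$

is a context function. Given $t=k^\lambda$, assign weight $k^{-|h|}t^{N_h(w)}$ to $h$, and let $q_{\phi(w)}(z)$ be the fraction of the weight belonging to hints that guess $z$.

At the start of a block, the total weight is at most $1$ by Kraft's inequality. Each symbol $z$ multiplies it by $1+(t-1)q_{\phi(w)}(z)$. At the end of the block it is at least $k^{\lambda N-|h|}$ for any hint $h$ making $N$ correct guesses there. Taking logarithms and summing over the blocks of a string $w$ with length $n$ and $\phi$-table $P$ gives

$$n\Lambda_P(\lambda)\ge\lambda\alpha n-\mathrm{cost}_\rho(w,\alpha).$$

Hence $R^\phi_w(\alpha)\le\mathrm{cost}_\rho(w,\alpha)/n$.

Conversely, fix $\phi$ and $m\ge2$. Implied constants will depend only on $k$ and $|C|$. A *plan* is a map $y:\{0,\dots,m-1\}\times C\to\Sigma$. A *record* is a sequence $b=(c_i,z_i)_{i<m'}$ with $m'\le m$. Let $N(y,b)$ count the $i$ with $y(i,c_i)=z_i$.

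Generate a random plan by choosing one of the $m^{O(1)}$ maps $q':C\to\Delta_{2km}$ uniformly and then drawing each $y(i,c)$ independently from $q'_c$. For $0\le\ell\le m'$, put $\nu(b,\ell)=\Pr[N(y,b)=\ell]$. Since $\Delta_{2km}$ contains the uniform measure, $\nu(b,\ell)\ge k^{-O(m)}$. Observation 2.1 with $\epsilon=1/m$ gives, for all $q$ and all $t\ge1$,

$$\sum_\ell\nu(b,\ell)t^\ell\ge m^{-O(1)}\prod_{i<m'}\bigl(1+(t-1)q_{c_i}(z_i)\bigr).\tag{3.2}$$

There are $k^{O(m)}$ pairs $(b,\ell)$. Independent sampling and a union bound therefore give a list of $k^{O(m)}$ plans in which, for every such pair, a plan with $N(y,b)=\ell$ occurs among the first $O(m)/\nu(b,\ell)$ entries. The reciprocals of the list positions sum to $O(m)$. By Kraft's inequality, the plans have prefix-free names such that the $i$th name has length at most $\log i+O(\log m)$.

Use these names as hints. With the hint $h$ naming $y_h$, let $\rho$ guess $y_h(|w|\bmod m,\phi(w))$. Taking the largest term in (3.2) yields

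$$\max_h\,[\lambda N(y_h,b)-|h|]\ge\sum_{i<m'}\log\bigl(1+(t-1)q_{c_i}(z_i)\bigr)-O(\log m).\tag{3.3}$$

Now let $|w|=n$. Each block of $w$ determines a record. Consider the linear program that chooses a distribution on hints for each block and minimizes the expected total length, subject to at least $\alpha n$ expected correct guesses. It is feasible because each block has a perfect hint. By duality and (3.3), its value is

$$\sup_{\lambda\ge0}\Bigl[\lambda\alpha n-\sum_{\text{blocks }b}\max_h[\lambda N(y_h,b)-|h|]\Bigr]\le nR^\phi_w(\alpha)+\lceil n/m\rceil\,O(\log m).$$

There is one constraint per block and one further constraint, so a basic optimal solution randomizes in at most one block. Give that block a perfect hint, of length $O(m)$. Then

$$\frac{\mathrm{cost}_\rho(w,\alpha)}n\le R^\phi_w(\alpha)+O\Bigl(\frac{\log m}m+\frac mn\Bigr).$$

Let $n\to\infty$ and then $m\to\infty$. □

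The conditions in Observation 3.2(1) are preserved by infima, suprema, and limits. They therefore hold for $f_X$ and $g_X$. In particular, both profiles are continuous, nondecreasing, and at most $F_1$.

The profiles can also be defined without advice. For a finite nonempty set $\Pi$ of feasible predictors, let $\mathrm{tail}_\Pi(w,\alpha)$ be the maximum, over $\pi\in\Pi$, of the probability that independent guesses drawn from the measures $\pi(w{\upharpoonright}i)$ are correct in at least $\alpha|w|$ positions.

**Theorem 3.4** *The profiles $f_X$ and $g_X$ are unchanged if $\mathrm{cost}_\rho$ is replaced by $-\log\mathrm{tail}_\Pi$ and the infimum is taken over $\Pi$.*

**Proof.** Let $|w|=n$, and let $N$ be the number of correct guesses. Given $\Pi$, let $\phi$ be the tuple of roundings of its members, and let $P$ be the $\phi$-table of $w$. For each member, $\mathrm E[t^N]\le(1-\epsilon)^{-n}k^{n\Lambda_P(\lambda)}$. Markov's inequality gives

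$$-\tfrac1n\log\mathrm{tail}_\Pi(w,\alpha)\ge R_P(\alpha)+\log(1-\epsilon).$$

Conversely, given $\phi$, let $\Pi$ consist of the predictors $q'_{\phi(\cdot)}$ with $q':C\to\Delta_M$, where $M\ge2k/\epsilon$. Rounding reduces the probability of any event by a factor no smaller than $(1-\epsilon)^n$. It thus suffices to find a suitable $q:C\to\Delta(\Sigma)$ for the $\phi$-table $P$ of each $w$.

If $\alpha=1$, then $q_c=P(\cdot\mid c)$ succeeds with probability $k^{-nR_P(1)}$. If $A_P(0)\ge\alpha$, guessing the most frequent symbol of each context succeeds surely. In the remaining case, assume $\epsilon<(1-\alpha)/2$ and choose $\lambda>0$ with $A_P(\lambda)=\alpha+\epsilon$. Since $a_k(\lambda)\le(1+\alpha)/2$, this $\lambda$ is bounded in terms of $\alpha$ and $k$.

Take $q$ as in (3.1), and reweight the guesses by the density $t^Nk^{-n\Lambda_P(\lambda)}$. They remain independent, and $N$ now has mean $(\alpha+\epsilon)n$. For $n\ge\epsilon^{-2}$, Chebyshev's inequality gives the event $\alpha n\le N\le(\alpha+2\epsilon)n$ reweighted probability at least $1/2$. Its original probability is therefore at least

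$$\tfrac12k^{-n(R_P(\alpha+\epsilon)+\lambda\epsilon)}.$$

Let $\epsilon\to0$, and apply Observation 3.2(1) and Theorem 3.3. □

**Theorem 3.5** *The zero sets of $f_X$ and $g_X$ are $[0,\mathrm{pred_p}(X)]$ and $[0,\mathrm{Pred_p}(X)]$, respectively.*

**Proof.** Let $\alpha<\mathrm{pred_p}(X)$. Some rounded predictor $\pi'$ has $\pi'^+(w)>\alpha$ on infinitely many prefixes $w$ of each $S\in X$. Use $\pi'$ as the context function. The table $P$ of such a prefix has $A_P(0)\ge\pi'^+(w)$, so $R_P(\alpha)=0$. Thus $f_X(\alpha)=0$. Continuity gives the endpoint.

Conversely, let $f_X(\alpha)=0$ and $\epsilon>0$. For some $\phi$, infinitely many prefixes $w$ of each $S\in X$ have a $\phi$-table $P$ with $R_P(\alpha)<\epsilon^2/(2\ln k)$. Lemma 3.1 and the Lipschitz bound on $A_P$ give $A_P(0)>\alpha-\epsilon$.

For rational $\eta>0$, let $\pi$ predict $z$ with probability proportional to $(1+\eta)^N$, where $N$ counts the earlier occurrences of $z$ in the current context. This predictor is feasible. The total weight in a context starts at $k$ and is multiplied by $1+\eta p$ when a symbol of predicted probability $p$ occurs. Comparing each final total with its largest term gives

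$$|w|A_P(0)\ln(1+\eta)\le|C|\ln k+\eta|w|\pi^+(w).$$

Letting $\eta,\epsilon\to0$ proves $\mathrm{pred_p}(X)\ge\alpha$. For $g_X$, replace "infinitely many" with "all but finitely many." □

## 4 Dimension

**Definition** An *$s$-gale* is a function $d:\Sigma^*\to[0,\infty)$ with $\sum_zd(wz)=k^sd(w)$ for all $w$. The *feasible dimension* $\dim_{\mathrm p}(X)$ is the infimum of the $s$ for which some polynomial-time computable $s$-gale satisfies $\limsup_nd(S{\upharpoonright}n)=\infty$ for all $S\in X$. The *feasible strong dimension* $\mathrm{Dim_p}(X)$ is obtained by using $\liminf$.

The logarithmic loss of a predictor is $L_\pi(w)=-\sum_{i<|w|}\log\pi(w{\upharpoonright}i)(w[i])$. The following known result rests on the correspondence $d(w)=k^{s|w|-L_\pi(w)}$, which is valid over every finite alphabet.

**Theorem 4.1** ([7], [1]) *For all $X$,*

$$\dim_{\mathrm p}(X)=\inf_{\pi\text{ feasible}}\ \sup_{S\in X}\ \liminf_{n\to\infty}\frac{L_\pi(S{\upharpoonright}n)}n.$$

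*The same formula with $\limsup$ gives $\mathrm{Dim_p}(X)$.*

**Theorem 4.2** *For all $X$, $f_X(1)=\dim_{\mathrm p}(X)$ and $g_X(1)=\mathrm{Dim_p}(X)$.*

**Proof.** Let $|w|=n$. Given $\pi$, take a rounding of $\pi$ as $\phi$. Observation 3.2(5) and Gibbs' inequality give $R^\phi_w(1)\le L_\pi(w)/n-\log(1-\epsilon)$.

Given $\phi$, let $\pi$ use Laplace's rule in each context, predicting $z$ in proportion to one plus its number of earlier occurrences there. A context visited $N$ times, with symbol counts $N_z$, contributes

$$\log\binom{N+k-1}{k-1}+\log\frac{N!}{\prod_zN_z!}$$

to the loss. The entropy bound on multinomial coefficients gives

$$L_\pi(w)\le nR^\phi_w(1)+|C|(k-1)\log(n+1).$$

Now apply Theorems 3.3 and 4.1. □

## 5 Prediction versus Dimension

**Definition** A *basic curve* is a function $(F_s-v)_+$ on $[0,1]$, where $0\le v\le s\le1$.

**Theorem 5.1 (Main Theorem)**

1. *For all $X$ and all $\alpha,\beta$ with $\mathrm{pred_p}(X)\le\alpha\le\beta\le1$,*
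$$\overline{\mathcal I_k}(\alpha,f_X(\alpha))\le\overline{\mathcal I_k}(\beta,f_X(\beta))\le\dim_{\mathrm p}(X)\le\mathcal H_k(\beta)+f_X(\beta)\le\mathcal H_k(\alpha)+f_X(\alpha).$$
*The same holds for $\mathrm{Pred_p}$, $g_X$, and $\mathrm{Dim_p}$.*

2. *Conversely, let $\alpha_0\in[1/k,1]$, and let $f:[0,1]\to[0,1]$ vanish on $[0,\alpha_0]$. Suppose that, on $[\alpha_0,1]$, the function $\overline{\mathcal I_k}(\alpha,f(\alpha))$ is nondecreasing and $\mathcal H_k(\alpha)+f(\alpha)$ is nonincreasing. Then some $X\subseteq\mathrm E_\Sigma$ has $f_X=f$ and $\mathrm{pred_p}(X)=\alpha_0$.*

3. *Two functions $f,g:[0,1]\to[0,1]$ are the profiles $f_X,g_X$ of some set $X$ if and only if the following conditions hold.*

   *(a) For every $\alpha$, some basic curve $B\le g$ has $B(\alpha)=g(\alpha)$.*

   *(b) For all $\alpha,\beta$, some basic curve $B\le g$ has $B(\alpha)=f(\alpha)$ and $B(\beta)\le f(\beta)$.*

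   *When they hold, $X$ can be chosen inside $\mathrm E_\Sigma$.*

We prove the upper bounds, then the lower bounds, and finally the converses. For each $\lambda$, the value $\bar a_s(\lambda)$ decreases strictly and continuously from $1$ to $a_k(\lambda)$ as $s$ goes from $0$ to $1$. Together with (2.1), this gives the following facts.

**Observation 5.2**

1. *$F_s$ vanishes on $[0,\bar a_s(0)]$ and increases strictly thereafter. For $\alpha\ge1/k$, we have $F_s(\alpha)=0$ exactly when $s\le\overline{\mathcal I_k}(\alpha)$.*
2. *For $\alpha\le\beta$, the difference $F_s(\beta)-F_s(\alpha)$ is nondecreasing in $s$. If $s'<s$ and $F_s(\alpha)>0$, then $F_{s'}(\alpha)<F_s(\alpha)$.*
3. *$\|F_s-F_{s'}\|\le|s-s'|$. In particular, the basic curves form a compact set.*
4. *If $0\le r\le F_1(\alpha)$ and $s=\overline{\mathcal I_k}(\alpha,r)$, then $F_s(\alpha)=r$.*

The upper bounds in Theorem 5.1(1) are already available. Both profiles satisfy Observation 3.2(1), and $F_1=1-\mathcal H_k$ on $[1/k,1]$. Hence $\mathcal H_k+f_X$ and $\mathcal H_k+g_X$ are nonincreasing there. Theorem 4.2 gives their values at $1$.

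The lower bounds come from the fact that $A_P$ can cross a function $\bar a_s$ in only one direction.

**Lemma 5.3 (Crossing Lemma)** *If $A_P(\lambda_0)=\bar a_s(\lambda_0)$, then $A_P\ge\bar a_s$ on $[0,\lambda_0]$ and $A_P\le\bar a_s$ on $[\lambda_0,\infty)$.*

**Proof.** Fix $\lambda<\mu$ and put $\kappa=k^{\mu-\lambda}$. The origin and the points $(a_j(\lambda),a_j(\mu))$, for $1\le j\le k$, lie on the increasing concave curve

$$x\longmapsto\frac{\kappa x}{1+(\kappa-1)x}.$$

Let $\psi$ interpolate linearly between these points. Then $\psi$ is concave and strictly increasing on $[0,1]$, and

$$\bar a_s(\mu)=\psi(\bar a_s(\lambda)).\tag{5.1}$$

Choose sets $T_c$ attaining the maxima in $A_P(\mu)$. The weights $P(c,T_c)$ sum to at most $1$. Jensen's inequality, with the remaining weight placed at $0$, gives

$$A_P(\mu)=\sum_cP(c,T_c)\,\psi(a_{|T_c|}(\lambda))\le\psi\Bigl(\sum_cP(c,T_c)\,a_{|T_c|}(\lambda)\Bigr)\le\psi(A_P(\lambda)).\tag{5.2}$$

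Taking $\lambda=\lambda_0$ in (5.1) and (5.2) proves the second assertion. Taking $\mu=\lambda_0$ gives $\psi(\bar a_s(\lambda))\le\psi(A_P(\lambda))$, which proves the first. □

**Lemma 5.4** *For every table $P$ and every $\alpha\in[0,1]$, some basic curve $B\le R_P$ has $B(\alpha)=R_P(\alpha)$.*

**Proof.** By continuity and compactness, it suffices to treat $\alpha<1$. If $R_P(\alpha)=0$, take $B=0$. Otherwise $A_P(0)<\alpha$, so $A_P(\lambda_0)=\alpha$ for some $\lambda_0$. Since $a_k(\lambda_0)\le\alpha$, there is an $s$ with $\bar a_s(\lambda_0)=\alpha$. By Lemma 5.3 and the monotonicity of $A_P$, the value $A_P(\lambda)$ lies between $\alpha$ and $\bar a_s(\lambda)$ for every $\lambda$.

For any $\beta\in[0,1]$, the function $\chi(x)=(\beta-x)_+-(\alpha-x)_+$ is nondecreasing for $x\le\alpha$ and nonincreasing for $x\ge\alpha$. Hence $\chi(A_P(\lambda))\ge\chi(\bar a_s(\lambda))$. Integrating gives

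$$R_P(\beta)-R_P(\alpha)\ge F_s(\beta)-F_s(\alpha).$$

Put $v=F_s(\alpha)-R_P(\alpha)\le s$. The case $\beta=0$ shows that $v\ge0$. Thus $B=(F_s-v)_+$ has the required properties. □

**Lemma 5.5** *For every $X$, the pair $(f_X,g_X)$ satisfies (a) and (b).*

**Proof.** Let $f^\phi$ and $g^\phi$ be the expressions inside the infima in Theorem 3.3. These functions, the profiles, and the functions $R^\phi_w$ have a common modulus of continuity by Observation 3.2(1). By Observation 3.2(2), a tuple of context functions does at least as well as each component. Combining nearly optimal context functions for the points of a fine grid therefore gives, for each $\epsilon>0$, a single $\phi$ with

$$f^\phi\le f_X+\epsilon,\qquad g^\phi\le g_X+\epsilon.$$

Using a grid again, every sufficiently long prefix $w$ of a sequence $S\in X$ satisfies $R^\phi_w\le g_X+2\epsilon$ throughout $[0,1]$.

Fix $\alpha,\beta$. Since $f^\phi(\alpha)\ge f_X(\alpha)$, some $S\in X$ has $R^\phi_w(\alpha)>f_X(\alpha)-\epsilon$ for all sufficiently long prefixes $w$. Infinitely many of these also have $R^\phi_w(\beta)<f_X(\beta)+2\epsilon$. Applying Lemma 5.4 to one of them gives a basic curve with

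$$B\le g_X+2\epsilon,\qquad B(\alpha)>f_X(\alpha)-\epsilon,\qquad B(\beta)<f_X(\beta)+2\epsilon.$$

Let $\epsilon\to0$ and take a limit point of these curves. Increasing its parameter $v$ if necessary gives (b).

For (a), choose $S\in X$ with $R^\phi_w(\alpha)>g_X(\alpha)-\epsilon$ on infinitely many prefixes, apply Lemma 5.4 to a sufficiently long one, and pass to the limit in the same way. □

**Theorem 5.6** *The function $\overline{\mathcal I_k}(\alpha,f_X(\alpha))$ is nondecreasing on $[\mathrm{pred_p}(X),1]$. The same holds for $g_X$ on $[\mathrm{Pred_p}(X),1]$.*

**Proof.** Write $f=f_X$ and $\alpha_0=\mathrm{pred_p}(X)$. Let $\alpha_0<\alpha\le\beta$, and put $s=\overline{\mathcal I_k}(\alpha,f(\alpha))$. Then $F_s(\alpha)=f(\alpha)>0$ by Observation 5.2(4) and Theorem 3.5.

Take $B=(F_{s'}-v)_+$ from (b). Since $F_{s'}(\alpha)=f(\alpha)+v\ge F_s(\alpha)>0$, we have $s'\ge s$. By Observation 5.2(2),

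$$f(\beta)\ge B(\beta)\ge f(\alpha)+F_{s'}(\beta)-F_{s'}(\alpha)\ge F_s(\beta).$$

Hence $\overline{\mathcal I_k}(\beta,f(\beta))\ge s$. Since $s\ge\overline{\mathcal I_k}(\alpha)$, letting $\alpha$ decrease to $\alpha_0$ gives the inequality at $\alpha_0$ as well. For $g_X$, use (a) in place of (b). □

At $\alpha=1$ these functions equal $\dim_{\mathrm p}(X)$ and $\mathrm{Dim_p}(X)$, respectively. This completes the proof of Theorem 5.1(1).

For the converses, we first realize basic curves by tables. Given $j,\tau$ as in (1.2) and $\sigma\ge1$, let $Q(j,\tau,\sigma)$ have two rows, indexed by $j$ and $j+1$, with masses $1-\tau$ and $\tau$. Row $i$ is proportional to the vector $(\sigma,1,\dots,1,0,\dots,0)$ with $i$ nonzero entries. Call this table $Q$, and the curve $R_Q$, *rational* if $\tau$ and $\sigma$ are rational.

**Lemma 5.7** *For every basic curve $B$ and every $\epsilon>0$, there is a rational curve $B'$ with $B-\epsilon\le B'\le B$.*

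**Proof.** Let $Q=Q(j,\tau,\sigma)$ and $\sigma=k^\mu$. Per unit mass, row $i$ contributes to $A_Q(\lambda)$ the amount

$$\max_{1\le\ell\le i}\frac{\sigma+\ell-1}{\sigma+i-1}\cdot\frac{k^\lambda}{k^\lambda+\ell-1}=a_i(\max\{\lambda,\mu\}).$$

Here the maximum occurs at $\ell=1$ if $\lambda\le\mu$ and at $\ell=i$ otherwise. Thus $A_Q(\lambda)=\max\{\bar a_s(\lambda),\bar a_s(\mu)\}$, and Lemma 3.1 gives

$$R_Q=\bigl(F_s-F_s(\bar a_s(\mu))\bigr)_+.$$

As $\mu$ goes from $0$ to $\infty$, the subtracted constant moves continuously from $0$ toward $s$.

The zero curve is rational, with $j=1$ and $\tau=0$. If $B=(F_s-v)_+$ with $v<s$, choose $s'\in(v,s]$ close to $s$ with rational $\tau$. Then choose a rational $\sigma$ making the subtracted constant slightly greater than $v$. □

We now alternate among tables in rapidly growing stages, a familiar way to separate dimension from strong dimension (see [1]). Some care is needed because a mixture of two tables can require less advice than either table alone. We will control this effect by making successive curves close.

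**Construction 5.8** Fix a polynomial-time decoding of natural numbers $e$ onto the nonempty finite lists $(Q_0,\dots,Q_{L-1})$ of rational tables, given by their parameters. Subscripts are read modulo $L$.

Position $n\ge1$ is in *stage* $m\ge1$ if $m!\le n<(m+1)!$. If $Q_m=Q(j,\tau,\sigma)$, the *row* of this position is $j+1$ when $\lfloor(n+1)\tau\rfloor>\lfloor n\tau\rfloor$, and $j$ otherwise.

Define a context function $\gamma$ as follows. If $w$ begins with $0^e1$, then $\gamma(w)$ consists of the parity of the stage of position $|w|$ and the row of that position, computed for list $e$. Otherwise $\gamma(w)=(0,1)$. Since $e<|w|$, this single function handles all lists in polynomial time.

Given $e$ and a context function $\phi$, define a sequence $S=S(e,\phi)$ beginning with $0^e1$. For each row of each table in the list, fix a word whose letter frequencies are proportional to that row. For each triple consisting of a stage, a row, and a value of $\phi$, keep a separate pointer into the appropriate word. To produce $S[n]$, use the triple determined by $n$ and $\phi(S{\upharpoonright}n)$, output the letter under its pointer, and advance the pointer cyclically. The first $n$ symbols are computable in time polynomial in $n$, so $S\in\mathrm E_\Sigma$.

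**Lemma 5.9** *In Construction 5.8, put $B_i=R_{Q_i}$ and $\delta=\max_i\|B_i-B_{i+1}\|$. Then, pointwise on $[0,1]$,*

$$\begin{aligned}
\liminf_nR^\gamma_{S\upharpoonright n}&\le\min_iB_i,&\qquad\limsup_nR^\gamma_{S\upharpoonright n}&\le\max_iB_i,\\
\liminf_nR^\phi_{S\upharpoonright n}&\ge\min_iB_i-\delta,&\limsup_nR^\phi_{S\upharpoonright n}&\ge\max_iB_i.
\end{aligned}$$

**Proof.** Let $n$ be in stage $m$, and put $x=1-m!/n$. Let $P_n$ be the table formed by the rows of $(1-x)Q_{m-1}$ together with those of $xQ_m$, kept separate.

The header and the positions before stage $m-1$ number at most $e+1+n/m=o(n)$. In each of the two remaining stages, the row counts and the letter counts of every pointer are within $O(1)$ of their prescribed proportions. The $(\phi,\gamma)$-table of $S{\upharpoonright}n$ is therefore within $o(1)$ of a table obtained by splitting the rows of $P_n$ into proportional parts. By Observation 3.2(2,3),

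$$R^\gamma_{S\upharpoonright n}=R_{P_n}+o(1),\qquad R^\phi_{S\upharpoonright n}\ge R^{(\phi,\gamma)}_{S\upharpoonright n}=R_{P_n}+o(1).$$

We have $\Lambda_{P_n}=(1-x)\Lambda_{Q_{m-1}}+x\Lambda_{Q_m}$. By Observation 3.2(4), $\|\Lambda_{Q_{m-1}}-\Lambda_{Q_m}\|\le\delta$. Consequently,

$$B_m-\delta\le R_{P_n}\le(1-x)B_{m-1}+xB_m.$$

Finally, $R_{P_n}=B_{m-1}$ when $n=m!$, so each $B_i$ occurs infinitely often. The four inequalities follow. □

**Proof of Theorem 5.1(3).** Necessity is Lemma 5.5. Suppose that $f,g$ satisfy (a) and (b), and let

$$X=\Bigl\{S\in\mathrm E_\Sigma\Bigm|\liminf_nR^\gamma_{S\upharpoonright n}\le f\ \text{ and }\ \limsup_nR^\gamma_{S\upharpoonright n}\le g\Bigr\}.$$

Call a list of rational curves *good* if $\min_iB_i\le f$ and $\max_iB_i\le g$. If list $e$ is good, then Lemma 5.9 puts $S(e,\phi)$ in $X$ for every $\phi$. The list containing only the zero curve is good, so $X$ is nonempty. Theorem 3.3 and Lemma 5.9 now give, for every good list,

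$$\min_iB_i-\delta\le f_X\le f,\qquad\max_iB_i\le g_X\le g.\tag{5.3}$$

Fix $\alpha$ and $\epsilon>0$. By (a) and Lemma 5.7, some rational curve $B'\le g$ has $B'(\alpha)\ge g(\alpha)-\epsilon$. The list $(B',0)$ is good. Hence $g_X=g$.

It remains to show that $f_X(\alpha)\ge f(\alpha)$ when $f(\alpha)>0$. The basic curves through $(\alpha,f(\alpha))$ are

$$B^s=(F_s-F_s(\alpha)+f(\alpha))_+,\qquad\text{where }F_s(\alpha)\ge f(\alpha).$$

For each $\beta$, the value $B^s(\beta)$ is continuous and monotone in $s$ by Observation 5.2. The set $J$ of these parameters with $B^s\le g$ is therefore a closed interval, and it is nonempty by (b). For each $\beta$, condition (b) supplies $s\in J$ with $B^s(\beta)\le f(\beta)$. By monotonicity, one of the endpoints of $J$ has this property too.

Walk from one endpoint of $J$ to the other and back, in finitely many steps of size at most $\epsilon$. Successive curves $B^s$ differ by at most $2\epsilon$. Replace each by a rational curve lying below it and within $\epsilon$ of it. The resulting list is good, has $\delta\le3\epsilon$, and satisfies $\min_iB_i(\alpha)\ge f(\alpha)-\epsilon$. By (5.3), $f_X(\alpha)\ge f(\alpha)-4\epsilon$. Hence $f_X=f$. □

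**Proof of Theorem 5.1(2).** We apply part (3) with $g=F_1$. This curve is basic and dominates every basic curve, so (a) holds and the requirement $B\le g$ is automatic.

To check (b), fix $\alpha,\beta$. If $f(\alpha)=0$, take $B=0$. Otherwise $\alpha>\alpha_0$, and

$$f(\alpha)\le\mathcal H_k(\alpha_0)-\mathcal H_k(\alpha)\le F_1(\alpha).$$

If $\beta\ge\alpha$, take $B=F_s$ with $s=\overline{\mathcal I_k}(\alpha,f(\alpha))$. Then $B(\alpha)=f(\alpha)$, and the first monotonicity hypothesis gives $B(\beta)\le f(\beta)$.

If $\beta<\alpha$, take $B=(F_1-F_1(\alpha)+f(\alpha))_+$. The second monotonicity hypothesis gives $B\le f$ on $[\alpha_0,\alpha]$. In particular $B(\alpha_0)=0$, so $B\le f$ on $[0,\alpha]$.

Thus $f=f_X$ for some $X\subseteq\mathrm E_\Sigma$. For $\alpha>\alpha_0$, we have

$$\overline{\mathcal I_k}(\alpha,f(\alpha))\ge\overline{\mathcal I_k}(\alpha_0)>\overline{\mathcal I_k}(\alpha,0),$$

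so $f(\alpha)>0$. Theorem 3.5 gives $\mathrm{pred_p}(X)=\alpha_0$. □

The tightness of (1.1) inside $\mathrm E_\Sigma$, announced without proof in [6], is the special case of a single basic curve. Suppose that $\overline{\mathcal I_k}(\alpha_0)\le d\le\mathcal H_k(\alpha_0)$. As $s$ goes from $\overline{\mathcal I_k}(\alpha_0)$ to $1$, the quantity $s-F_s(\alpha_0)$ moves continuously from $\overline{\mathcal I_k}(\alpha_0)$ to $\mathcal H_k(\alpha_0)$. Choose $s$ where it equals $d$. Theorem 5.1(3), with $f=g=(F_s-F_s(\alpha_0))_+$, gives a set with predictability $\alpha_0$ and dimension $d$.

The characterization also shows a difference between dimension and strong dimension. By the preceding paragraph and Theorem 5.1(1), the pairs $(\mathrm{pred_p},\dim_{\mathrm p})$ and $(\mathrm{Pred_p},\mathrm{Dim_p})$ range over the same region. The profiles joining these endpoints do not range over the same functions. Condition (a) forces $g_X$ to be convex, whereas the minimum of any two basic curves satisfies (b) with $g=F_1$. Taking two basic curves that cross at a positive height gives an advice profile that is not convex.
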